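# FDR control and FDP bounds for link prediction under informative node sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanchard et al. (2024) proved that conformal link prediction controls the FDR on any graph when node pairs are masked independently, all false edges at the same rate. We study networks observed through a sample of *nodes* whose inclusion probabilities are unknown, may depend on the complete graph in any way, and are only bounded below. We show that the selection bias can be removed without modelling the graph or the sampling. A linear program built on the symmetry of the adjacency matrix gives finite-sample FDR control and two-sided uniform FDP bounds for any link predictor. Their width is minimax optimal, up to a logarithmic factor, for every list of candidate pairs. For a fixed lower bound on the probabilities, consistent estimation is possible if and only if the average degree of the list diverges. We also obtain post hoc bounds over all sets of nodes.

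## 1 Introduction

Consider a network measured node by node: a surveyed person names all their contacts, or a selected protein is screened against all the others. Pairs of unsurveyed nodes are missing, and we wish to declare some of them edges while controlling the False Discovery Rate (FDR). Marandon (2023) proposed a link prediction procedure based on conformal $p$-values. Blanchard et al. (2024) proved that it controls the FDR on an arbitrary graph, and gave a uniform bound on its False Discovery Proportion (FDP). Their argument needs the observed non-edges to be a uniform sample of all non-edges.

This fails under node sampling, where pairs are revealed in whole rows and the chance that a node responds, or is studied, usually depends on its connections. The failure can be complete. Take an empty graph, survey half of the nodes with probability one and the others independently with probability $\rho<\alpha$, and let the score rank first the pairs inside the second half. Calibrate on all observed pairs. Every conformal $p$-value is then asymptotically below $2\rho/3$, so the procedure of Benjamini and Hochberg (1995) at level $\alpha$ has FDR tending to one. Inverse probability weighting is not available either, since there is one unknown probability per node and one binary observation for each.

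In this work, we show that these probabilities need not be known or estimated. It is enough that each is at least some known $\rho>0$. Let $d_u$ be the number of candidate pairs containing node $u$. We estimate the number of false discoveries, at all thresholds simultaneously, with an error of order
$$\sum_u \min\big(d_u,\sqrt{d_u/\rho}\big),$$
up to a logarithmic factor. This gives FDR control in finite samples, with a margin that vanishes when the average degree of the candidate list diverges. We then prove that this order is optimal for *every* list, and that the degree condition is necessary. With a somewhat larger error, the bounds also hold over all subnetworks chosen after seeing the data.

Section 2 presents the model and the procedure. Section 3 contains the guarantees and Section 4 the lower bounds. Earlier work is discussed in Section 5.

## 2 Link prediction from surveyed nodes

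### 2.1 Model and notation

Let $A^*$ be the adjacency matrix of a simple undirected graph on $\{1,\dots,n\}$, and let $X$ be covariates. Their joint law is arbitrary. A pair $\{u,v\}$ is a *true edge* if $A^*_{uv}=1$ and a *false edge* otherwise. A random set $\mathcal S$ of nodes is surveyed. Our only assumption is that, for a known $\rho\in(0,1]$,
$$\mathbb P\big(u\in\mathcal S\mid A^*,X,\mathcal S\setminus\{u\}\big)\ge\rho\quad\text{a.s.},\qquad 1\le u\le n.\tag{1}$$
We use the following notation.

- $\mathcal D$ is the set of pairs whose status is observed. It contains every pair that meets $\mathcal S$. It may contain other pairs, chosen in any way.
- The observation $Z$ consists of $X$, $\mathcal S$, $\mathcal D$ and the statuses of the pairs in $\mathcal D$.
- $\mathcal D_{\rm test}$ is the set of unobserved pairs, and $\mathcal H_0$ is the set of false edges in it.

The model covers the star, star degree and class sampling designs of Tabouy et al. (2020) whenever their rates are bounded below. It allows dependence between nodes. It also covers snowball sampling from a biased set of seeds $\mathcal S$, the later waves being put in $\mathcal D$.

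A procedure returns a set $R\subseteq\mathcal D_{\rm test}$, and
$$\mathrm{FDP}(R)=\frac{|R\cap\mathcal H_0|}{1\vee|R|},\qquad \mathrm{FDR}(R)=\mathbb E[\mathrm{FDP}(R)].$$

For a graph $H$ with $K\ge1$ edges and degrees $(d_u)$, let $n_H$ be its number of non-isolated nodes and $\bar d=2K/n_H$ their average degree. For $D>0$, define
$$\tau_D(H)=\sum_u\min\big(d_u,\sqrt{Dd_u}\big)\ \le\ 2K\sqrt{D/\bar d},\tag{2}$$
where the inequality is Cauchy–Schwarz.

### 2.2 The procedure

Split $\mathcal S$ into $\mathcal S_{\rm train}$ and $\mathcal S_{\rm cal}$ by independent fair coins. An arbitrary link predictor $g$ receives $X$, $\mathcal S_{\rm train}$ and the rows of $A^*$ indexed by $\mathcal S_{\rm train}$. It returns a ranked *shortlist* $e_1,\dots,e_K$ of distinct pairs that avoid $\mathcal S_{\rm train}$. The length $K$ may depend on the training data, and we ignore the trivial case $K=0$. Let $H$ be the graph formed by the shortlist, and put
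$$R_k=\{e_1,\dots,e_k\}\cap\mathcal D_{\rm test},\qquad V_k=|R_k\cap\mathcal H_0|.$$

Fix $\delta\in(0,1)$ and set
$$r=\rho/2,\qquad x=\log\frac{5}{r\delta},\qquad D=x/r,\qquad \varepsilon=5\,\tau_D(H).$$
Delete from $H$, one at a time, nodes whose current degree is less than $D$, until none is left to delete. Let $C$ be the set of remaining nodes and $d^\circ_u\ge D$ their remaining degrees. Put $w_u=\sqrt{Dd_u^\circ}$ and $S=\mathcal S_{\rm cal}\cap C$.

Let $Y^k\in\{0,1\}^{C\times C}$ be the symmetric matrix marking the false edges among $e_1,\dots,e_k$ with both ends in $C$, and let $y^k=Y^k\mathbf 1$. The rows of $Y^k$ indexed by $S$ are observed, so we can compute
$$L_k=\max_{\omega\in[0,1/r]^S}\Bigg\{\sum_{u\in S}\omega_u(y^k_u-2w_u)-\frac1r\sum_{v\in S}\Big(\sum_{u\in S}Y^k_{vu}\omega_u-y^k_v-2w_v\Big)_+\Bigg\}.\tag{3}$$
This is a linear program, with $L_k=0$ if $S$ is empty. Our estimate of $V_k$ is
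$$\widehat V_k=L_k/2-O_k,\tag{4}$$
where $O_k$ is the number of observed false edges among $e_1,\dots,e_k$ with both ends in $C$.

The idea behind (3) is that each surveyed node $v$ provides a check on a proposed weighting $\omega$ of the sample. Its number $y^k_v$ of false edges is known exactly, and a correct weighting should reproduce it. Many weightings pass these checks, and they may be far from the inverse probabilities. By symmetry of $Y^k$, they all give nearly the same total.

> **Algorithm 1.** Link prediction under informative node sampling
>
> *Input:* observation $Z$, predictor $g$, lower bound $\rho$, levels $0<\delta<\alpha<1$.
>
> 1. Split $\mathcal S$ into $\mathcal S_{\rm train}$ and $\mathcal S_{\rm cal}$.
> 2. Run $g$ on the training data to obtain $e_1,\dots,e_K$.
> 3. Compute $\widehat V_1,\dots,\widehat V_K$ by (3) and (4).
> 4. Let $\hat k$ be the largest $k$ such that $\widehat V_k+\varepsilon\le(\alpha-\delta)|R_k|$.
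>
> *Output:* $R=R_{\hat k}$, or $R=\emptyset$ if there is no such $k$.

## 3 FDR and FDP guarantees

Our main result is the following.

**Theorem 1.** *Assume (1).*

*(i) With probability at least $1-\delta$, we have $|\widehat V_k-V_k|\le\varepsilon$ for all $k\le K$, that is,*
$$\Big|\mathrm{FDP}(R_k)-\frac{\widehat V_k}{1\vee|R_k|}\Big|\le\frac{5\,\tau_D(H)}{1\vee|R_k|},\qquad 1\le k\le K.$$

*(ii) The output of Algorithm 1 satisfies $\mathrm{FDR}(R)\le\alpha$. On the event in (i), it contains every nonempty $R_k$ such that*
$$\mathrm{FDP}(R_k)\le\alpha-\delta-2\varepsilon/|R_k|.$$

Suppose that $\rho$ is fixed and $\bar d\ge d_n\to\infty$, however slowly, and take $\delta=1/d_n$. Then $\varepsilon=o(K)$ by (2). Among rejection sets of size proportional to $K$, the procedure therefore does as well as an oracle that knows the complete graph and thresholds the same ranking at level $\alpha-o(1)$.

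The proof uses two lemmas. The first shows that the calibration set contains a uniform sample, although we cannot tell which nodes belong to it.

**Lemma 2.** *Let $W=(A^*,X,\mathcal S_{\rm train})$. On an enlarged probability space there are variables $(\xi_u)_{u\notin\mathcal S_{\rm train}}$ that are i.i.d. Bernoulli$(r)$ conditionally on $W$, and such that $\xi_u=1$ implies $u\in\mathcal S_{\rm cal}$.*

*Proof.* Each node is a training node, a calibration node, or unsurveyed. Given $(A^*,X)$ and the roles of all other nodes, $u$ is surveyed with some probability $q\ge\rho$. Given also that $u$ is not a training node, it is a calibration node with probability $(q/2)/(1-q/2)\ge r$. By the tower property, for $u\notin\mathcal S_{\rm train}$,
$$q_u=\mathbb P\big(u\in\mathcal S_{\rm cal}\mid W,\ \mathcal S_{\rm cal}\cap\{1,\dots,u-1\}\big)\ge r.$$
Take independent uniform variables $U_u$ on $[0,1]$ and set $\xi_u=\mathbb 1\{u\in\mathcal S_{\rm cal},\ U_u\le r/q_u\}$. Given $W$ and the roles and uniform variables of the earlier nodes, $\xi_u=1$ has probability exactly $r$. This proves the claim. ∎

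For $u\in C$, put $\omega^*_u=\xi_u/r$. This unobserved vector is supported on $S$. Define
$$\Delta^k=Y^k(\omega^*-\mathbf 1),\qquad T=\sum_{u\in C}w_u,\qquad T^*=\sum_{u\in C}\omega_u^*w_u,\qquad B=\frac1r\sum_{v\in C}\Big(\max_{k\le K}|\Delta_v^k|-2w_v\Big)_+.$$
The second lemma is deterministic and is the central step. It uses $\omega^*$ twice, as a feasible point of (3) and as a dual certificate.

**Lemma 3.** *For every $k$, we have $|L_k-\mathbf 1^\top y^k|\le 2T+2T^*+2B$.*

*Proof.* We drop the index $k$ and extend vectors on $S$ by zero to $C$. Taking $\omega=\omega^*$ in (3) gives
$$L\ge y^\top\omega^*-2T^*-B.$$
Now let $\omega\in[0,1/r]^S$ be arbitrary. Since $\omega^*\in[0,1/r]^S$, the penalty in (3) is at least $(\omega^*)^\top(Y\omega-y-2w)$. Since $Y$ is symmetric, the objective is at most
$$\omega^\top(y-Y\omega^*-2w)+y^\top\omega^*+2T^*=\omega^\top(-\Delta-2w)+y^\top\omega^*+2T^*.$$
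The first term on the right is at most $B$. Hence $|L-y^\top\omega^*|\le2T^*+B$. Finally, $y^\top\omega^*-\mathbf 1^\top y=\sum_v\Delta_v$, which is at most $2T+rB$ in absolute value. ∎

*Proof of Theorem 1.* We condition on $W$, which fixes $H$, $C$ and the matrices $Y^k$. We first show that
$$\mathbb P\big(B\le T/2,\ T^*\le eT\mid W\big)\ge1-\delta.\tag{5}$$
This is trivial if $C$ is empty, so suppose it is not.

Fix $v\in C$. As $k$ increases, $r\Delta^k_v$ runs through the partial sums of at most $d_v^\circ$ independent variables $\xi_u-r$. For $|\theta|\le1$,
$$\mathbb E e^{\theta(\xi_u-r)}\le e^{r(e^\theta-1-\theta)}\le e^{r\theta^2}.$$
Doob's inequality with $\theta=\pm\sqrt{D/d_v^\circ}$ gives
$$\mathbb P\Big(\max_k|\Delta_v^k|\ge s\Big)\le2\exp(x-xs/w_v).$$
Integrating over $s\ge2w_v$, summing over $v$ and using $x\ge1$, we get $\mathbb EB\le2e^{-x}T/r$. By Markov's inequality, $\mathbb P(B>T/2)\le4e^{-x}/r=4\delta/5$.

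Next, $D\le w_u\le d^\circ_u\le|C|$ for all $u\in C$. Thus $T\ge D|C|$ and $Dw_u/T\le1$. Using $e^t-1\le(e-1)t$ on $[0,1]$,
$$\mathbb Ee^{xT^*/T}\le\exp\Big(r\sum_{u\in C}(e^{Dw_u/T}-1)\Big)\le e^{(e-1)x}.$$
So $\mathbb P(T^*>eT)\le e^{-x}\le\delta/5$, and (5) follows.

On the event in (5), Lemma 3 gives $|L_k-\mathbf 1^\top y^k|\le(3+2e)T\le10T$ for all $k$. Now $\mathbf 1^\top y^k/2-O_k$ is the number of false edges of $R_k$ with both ends in $C$. Each deleted node $u$ removed at most $\min(d_u,D)$ pairs from $H$. Therefore
$$|\widehat V_k-V_k|\le5\sum_{u\in C}\sqrt{Dd_u}+\sum_{u\notin C}\min(d_u,D)\le5\tau_D(H),$$
where we used $d_u\ge D$ on $C$. This proves (i).

On this event, the stopping rule gives $\mathrm{FDP}(R)\le\alpha-\delta$. Off it, $\mathrm{FDP}(R)\le1$. Hence $\mathrm{FDR}(R)\le\alpha$. On the same event, any $k$ with $V_k+2\varepsilon\le(\alpha-\delta)|R_k|$ satisfies the condition in step 4, so $\hat k\ge k$. ∎

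A user may also want to examine a group of nodes chosen after seeing the data, possibly one that contains no surveyed node. This calls for post hoc bounds in the sense of Blanchard et al. (2020). For a set $U$ of nodes, let $R_k(U)$ be the pairs of $R_k$ with both ends in $U$, and let $V_k(U)=|R_k(U)\cap\mathcal H_0|$. Isolated nodes of $H$ play no role and are discarded for the rest of this section. Let $S'$ be the remaining calibration nodes, and set
$$a_u=\sqrt{d_u}+\sum_{v:\{u,v\}\in H}\frac1{\sqrt{d_v}},\qquad z=\log\frac{nK}\delta.$$
Note that $\sum_ua_u=2\sum_u\sqrt{d_u}$.

Let $M^k_{uv}=(a_ua_v)^{-1/2}$ if $\{u,v\}$ is a false edge among $e_1,\dots,e_k$, and $M^k_{uv}=0$ otherwise. For a symmetric matrix $Q$, let $Q^\dagger$ be obtained by inverting the eigenvalues of absolute value greater than $2\sqrt z$ and setting the others to zero. Define the observable quantities
$$\widehat M^k=M^k_{\bullet S'}(M^k_{S'S'})^\dagger M^k_{S'\bullet},\qquad \widehat V_k(U)=\frac12\sum_{u,v\in U}\sqrt{a_ua_v}\,\widehat M^k_{uv}-O_k(U),$$
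where $O_k(U)$ counts the observed false edges among $e_1,\dots,e_k$ with both ends in $U$.

**Theorem 4.** *Assume (1). With probability at least $1-\delta$, for all $k\le K$ and all sets of nodes $U$,*
$$|\widehat V_k(U)-V_k(U)|\le\frac{20\sqrt z}{\rho}\sum_{u\in U}a_u.$$

*Proof.* Condition on $W$, fix $k$ and write $M=M^k$. Its columns $m_u$ satisfy
$$\|m_u\|^2\le a_u^{-1}\sum_{v:\{u,v\}\in H}d_v^{-1/2}\le1.$$
We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. If a sum of independent positive semidefinite matrices, of dimension at most $n$ and norm at most $b$, has mean $\mu I$, then its least eigenvalue is at least $\mu/2$ with probability at least $1-ne^{-\mu/(8b)}$.

Put $\gamma=\sqrt{2/r}$, $\lambda=\sqrt{8z/r}$ and $\Sigma=M^2+\lambda^2I$. The matrix
$$\sum_u\xi_u\Sigma^{-1/2}m_um_u^\top\Sigma^{-1/2}+r\lambda^2\Sigma^{-1}$$
has mean $rI$. After splitting its deterministic term into small equal pieces, we may take $b=\lambda^{-2}$. So, with probability at least $1-\delta/K$,
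$$M^2\preceq\gamma^2\sum_u\xi_um_um_u^\top+\lambda^2I\preceq\gamma^2M_{\bullet S'}M_{S'\bullet}+\lambda^2I.$$
This says that the linear map $(\gamma M_{S'\bullet}f,\lambda f)\mapsto Mf$ is a contraction on its domain. Extending it by zero on the orthogonal complement, we obtain
$$M=GM_{S'\bullet}+E,\qquad\|G\|\le\gamma,\quad\|E\|\le\lambda.$$

Write $Q=M_{S'S'}$, $F=E_{\bullet S'}$ and $\Pi=QQ^\dagger$. Then $M_{\bullet S'}=GQ+F$, and symmetry gives $M=GQG^\top+GF^\top+E$. Hence
$$M-\widehat M=GQ(I-\Pi)G^\top+G(I-\Pi)F^\top-F\Pi G^\top-FQ^\dagger F^\top+E.$$
The truncation level is $2\sqrt z=\lambda/\gamma$, so each of the first four terms has norm at most $\gamma\lambda$. Thus $\|M-\widehat M\|\le5\gamma\lambda=40\sqrt z/\rho$. Take a union bound over $k$, and evaluate the quadratic form at the vector $(\sqrt{a_u}\,\mathbb 1\{u\in U\})_u$. ∎

**Remark 1.** Suppose $H$ is $d$-regular, and let $d_U=2|R_k(U)|/|U|>0$. Theorem 4 then determines $\mathrm{FDP}(R_k(U))$ to within $80\sqrt{dz}/(\rho d_U)$. It is informative for every subnetwork whose discoveries have average degree much larger than $\sqrt{dz}/\rho$.

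## 4 Optimality

We now fix an arbitrary shortlist $H$ with $K\ge1$ pairs, given in advance. Let $R_H=H\cap\mathcal D_{\rm test}$ and $V=|R_H\cap\mathcal H_0|$.

The lower bounds hold in a small submodel $\mathcal P_\rho$ of (1). There are no covariates, and only the pairs meeting $\mathcal S$ are observed. Conditionally on $A^*$ and on a latent vector $(\rho_u)\in[\rho,1]^n$, the nodes are surveyed *independently* with probabilities $\rho_u$.

**Theorem 5.** *Let $n\ge5$ and $\rho\le1/4$, and put*
$$\tau=\tau_{(\log n)/\rho}(H),\qquad\Gamma=\max\big(n_H,\ \tau/\log n\big).$$
*There is a universal constant $c>0$ such that the following hold.*

*(i) The minimax risk $\mathcal R(H)=\inf_{\widehat V}\sup_{P\in\mathcal P_\rho}\mathbb E_P|\widehat V-V|$ satisfies*
$$c\,\Gamma\le\mathcal R(H)\le16\,\tau.$$
*For fixed $\rho$ and any sequence of shortlists, $\mathcal R(H)/K\to0$ if and only if $\bar d\to\infty$.*

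*(ii) Let $0<\alpha\le1/5$ and $\beta=c\alpha\Gamma/K-12n^{-9}$. There is $P\in\mathcal P_\rho$ under which $\mathrm{FDR}(R_H)\le\alpha-\beta$, while every procedure $R$ with FDR at most $\alpha$ throughout $\mathcal P_\rho$ satisfies*
$$\mathbb E_P\Big[\frac{|R_H\setminus R|}{1\vee|R_H|}\Big]\ge\beta.$$

Part (ii) shows that a loss of this order remains when only the FDR is to be controlled. Rejecting the whole list is valid under $P$, but every valid procedure must give up a fraction $\beta$ of it.

*Proof.* We construct two worlds, $\theta=0$ and $\theta=1$, with almost the same observations and different values of $V$.

**Step 1: the two worlds.** Divide the nodes into *rows* and *columns*. Give each row $u$ a set $J_u$ of $m_u\ge1$ columns adjacent to it in $H$, and write $Y_{uv}=1-A^*_{uv}$ for $v\in J_u$. All other pairs of $H$ are true edges, and all pairs outside $H$ are false edges.

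Let $p=\rho/(1+\rho)$, so that $1-2p\ge3/5$. The columns receive i.i.d. marks $\zeta_v$, equal to $0$, $1$ or $*$ with probabilities $p$, $p$ and $1-2p$. Column $v$ is surveyed if and only if $\zeta_v\ne*$. Its *type* in world $\theta$ is
$$t_v^\theta=\zeta_v\ \text{ if }\zeta_v\neq*,\qquad t_v^\theta=\theta\ \text{ otherwise}.$$
Given the types, columns are surveyed independently, with probability $1$ if $t_v^\theta\ne\theta$ and $p/(1-p)=\rho$ otherwise.

Given the marks, each row $u$ independently draws a *state* from a finite set, and this state determines $(Y_{uv})_{v\in J_u}$. Its law $P_u^\theta$ depends on the marks only through the types $t^\theta$. In Step 3 we choose these laws so that, for some constant $h_u>0$:

- (a) the variables $Y_{uv}$ with $v$ surveyed have the same joint law under $P^0_u$ and $P_u^1$;
- (b) $P_u^1(Y_{uv}=1)-P_u^0(Y_{uv}=1)=h_u$ for every unsurveyed $v\in J_u$.

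We also choose a reference law $\nu_u$ on the states, depending on neither $\theta$ nor the marks. Row $u$ is surveyed with probability $2\rho\,\nu_u/P_u^\theta$, evaluated at its state and truncated to $[\rho,1]$. Given the types and states, all nodes are surveyed independently with probability at least $\rho$. So both worlds belong to $\mathcal P_\rho$.

**Step 2: ideal versions.** Let $s_u=\min(2\rho\nu_u,P_u^0,P_u^1)$ pointwise. Its total mass satisfies $|s_u|\le2\rho$. The *ideal* world $\theta$ is defined by surveying row $u$ with probability $s_u/P_u^\theta$ instead.

Condition on the marks. In both ideal worlds, the probability that $u$ is surveyed and has a given state is $s_u$. For an unsurveyed row the corresponding measure is $P_u^\theta-s_u$, and only the surveyed columns are seen. By (a), the observation has exactly the same law in the two ideal worlds.

Condition also on $\mathcal S$. By (b), a missing pair $\{u,v\}$ with $v\in J_u$ is more likely to be false in world 1 than in world 0, by $h_u/(1-|s_u|)$. Row $u$ is unsurveyed with probability $1-|s_u|$, and $|R_H|\le K$ is determined by $\mathcal S$. Hence, in the ideal worlds,
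$$\mathbb E_1V-\mathbb E_0V=\Gamma_0,\qquad \mathrm{FDR}_1(R_H)-\mathrm{FDR}_0(R_H)\ge\frac{\Gamma_0}K,\qquad\text{where }\ \Gamma_0=(1-2p)\sum_uh_um_u.\tag{6}$$

Let $\mathcal B_u^\theta$ be the set of states at which $P_u^\theta\notin[\nu_u/2,2\nu_u]$. Outside $\mathcal B_u^0\cup\mathcal B_u^1$ we have $s_u=2\rho\nu_u$ and no truncation occurs, because $\rho\le1/4$. The actual and ideal survey probabilities therefore agree there. The total variation distance between world $\theta$ and its ideal version is thus at most
$$\sum_u\mathbb E\big[P_u^\theta(\mathcal B_u^\theta)+2\nu_u(\mathcal B_u^{1-\theta})\big],\tag{7}$$
the expectation being over the marks.

**Step 3: choice of the laws.** We show that one can achieve $\Gamma_0\ge10^{-4}\Gamma$ with (7) at most $6n^{-9}$. Fix a maximum cut of $H$. Every node has at least half of its neighbours on the other side, since otherwise moving it would enlarge the cut.

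*Case $\Gamma=n_H$.* Take as rows the non-isolated nodes of a side containing at least $n_H/2$ of them. Let $J_u$ consist of one neighbour $v$ across the cut. The state is $Y_{uv}$, with
$$P_u^\theta=\text{Bernoulli}\big((1+t_v^\theta)/3\big),\qquad\nu_u=\text{Bernoulli}(1/2).$$
Then (a) and (b) hold with $h_u=1/3$, the sets $\mathcal B_u^\theta$ are empty, and $\Gamma_0\ge n_H/10$.

*Case $\Gamma=\tau/\ell$, where $\ell=\log n$.* Take as rows the non-isolated nodes of a side carrying at least half of the sum $\tau$. Let $J_u$ consist of all neighbours across the cut, so that $m_u\ge d_u/2$. With $\kappa=10^{-3}$, set
$$h_u=\frac\kappa\ell\min\Big(1,\sqrt{\frac{\ell}{\rho m_u}}\Big).$$
Then $\Gamma_0\ge\frac35\cdot\frac{\kappa\tau}{4\ell}\ge10^{-4}\Gamma$, and
$$h_u\le\kappa/\ell,\qquad pm_uh_u^2\le\kappa^2/\ell.\tag{8}$$

Let $\pi(j)\propto e^{-|j|/4}$ on the integers $|j|\le\lceil40\ell\rceil$. The state of row $u$ is $(j,(Y_{uv})_{v\in J_u})$, with the following laws.

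- Under $\nu_u$, we have $j\sim\pi$, and given $j$ the $Y_{uv}$ are i.i.d. Bernoulli$(\frac12+h_uj)$.
- Under $P_u^\theta$, we have $j-\theta\sim\pi$, and given $j$ the $Y_{uv}$ are independent Bernoulli$(\frac12+h_u(j-\theta+t_v^\theta))$.

By (8), all these parameters lie in $[1/4,3/4]$. Properties (a) and (b) hold because $j-\theta$ has law $\pi$ in both worlds. Moreover,
$$\frac{P_u^\theta}{\nu_u}=\frac{\pi(j-\theta)}{\pi(j)}\,e^{\Lambda},$$
where $\Lambda$ is a sum of Bernoulli log-likelihood ratios, one for each $v\in J_u$. The term for $v$ vanishes unless $t_v^\theta\ne\theta$.

Draw the marks, and then the state from either $\nu_u$ or $P_u^\theta$. The first factor lies in $[e^{-1/4},e^{1/4}]$, except possibly at one endpoint of the range of $j$, which has probability at most $n^{-10}$. Given any other value of $j$, the $m_u$ terms of $\Lambda$ are independent. Each is bounded by $4h_u$ in absolute value and is nonzero with probability $p$. When it is nonzero, its conditional mean is, up to sign, a Kullback–Leibler divergence between two Bernoulli laws, and is at most $6h_u^2$ in absolute value. By (8),
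$$|\mathbb E[\Lambda\mid j]|\le6\kappa^2/\ell\le1/8,\qquad\mathrm{Var}(\Lambda\mid j)\le16\kappa^2/\ell,$$
and the centred terms are bounded by $8\kappa/\ell$. Bernstein's inequality gives
$$\mathbb P\big(|\Lambda|>1/4\mid j\big)\le2\exp\Big(-\frac{\ell}{128(16\kappa^2+\kappa/3)}\Big)\le n^{-10}.$$
Since $e^{1/2}<2$, both $\mathbb EP_u^\theta(\mathcal B_u^\theta)$ and $\mathbb E\nu_u(\mathcal B_u^\theta)$ are at most $2n^{-10}$. So (7) is at most $6n^{-9}$.

**Step 4: proof of (i).** We may restrict attention to estimators with values in $[0,K]$. Such an estimator has the same mean in both ideal worlds, so by (6) its risk is at least $\Gamma_0/2$ in one of them. Since $\Gamma\ge2$, $K\le n^2/2$ and $n\ge5$,
$$\mathcal R(H)\ge\Gamma_0/2-6Kn^{-9}\ge10^{-5}\Gamma.$$

For the upper bound, apply Theorem 1 to the pairs of $H$ that avoid $\mathcal S_{\rm train}$. Removing the other pairs leaves $V$ unchanged and can only decrease $\tau_D$. Truncating the estimate to $[0,K]$ gives
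$$\mathcal R(H)\le5\tau_D(H)+\delta K.\tag{9}$$
If $\rho\ge1/n$, take $\delta=n^{-2}$. Then $D\le9(\log n)/\rho$, and (9) is at most $15\tau+1/2\le16\tau$. If $\rho<1/n$, then $\tau=2K$ and the bound is trivial.

Now fix $\rho$. The lower bound gives $\mathcal R(H)/K\ge2c/\bar d$. Conversely, if $\bar d\to\infty$, then (2) and (9) with $\delta=1/\bar d$ give $\mathcal R(H)/K\to0$.

**Step 5: proof of (ii).** Modify both worlds as follows, leaving $\mathcal S$ unchanged. Independently for each pair of $H$, keep its status with probability $\alpha$, and otherwise redraw it as false with probability $b$. The modified worlds are still in $\mathcal P_\rho$, and each is within $6n^{-9}$ of its ideal version. The ideal versions still give the same law to the observation.

Let $f_\theta$ be the FDR of $R_H$ in ideal world $\theta$ before the modification. Afterwards it equals
$$\alpha f_\theta+(1-\alpha)\,b\,\mathbb P(R_H\ne\emptyset),$$
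and $\mathbb P(R_H\neq\emptyset)\ge(1-2p)(1-2\rho)\ge3/10$. The average of the two values is at most $\alpha$ for $b=0$ and at least $0.24>\alpha$ for $b=1$. Choose $b$ so that it equals $\alpha$. By (6), the FDR of $R_H$ is then at most $\alpha-\alpha\Gamma_0/(2K)$ in ideal world 0, and at least $\alpha+\alpha\Gamma_0/(2K)$ in ideal world 1.

All pairs outside $H$ are false, so every procedure satisfies
$$\mathrm{FDP}(R)\ge\mathrm{FDP}(R\cap R_H)\ge\mathrm{FDP}(R_H)-\frac{|R_H\setminus R|}{1\vee|R_H|}.$$
A valid procedure has FDR at most $\alpha+6n^{-9}$ in ideal world 1. The last fraction therefore has mean at least $\alpha\Gamma_0/(2K)-6n^{-9}$ in that world. Its law is the same in ideal world 0. Taking for $P$ the modified actual world 0 costs another $6n^{-9}$ and proves (ii), with $c=10^{-5}$. ∎

**Remark 2.** The degree condition comes entirely from not knowing the design. Suppose the $\rho_u$ were known. Assign each pair of $H$ to its endpoint of smaller degree, as in Goldreich and Ron (2008), and count the false edges assigned to a surveyed node $u$ with weight $1/\rho_u$. No node receives more than $\sqrt{2K}$ pairs, so this unbiased estimate of the number of false edges in $H$ has variance at most $K\sqrt{2K}/\rho$. For fixed $\rho$, the error is then $o(K)$ for every long shortlist.

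## 5 Discussion

**Comparison to Blanchard et al. (2024).** As in their work, the graph and the predictor are arbitrary, and the proof begins by conditioning on a variable $W$ that fixes the scores. In their model, the calibration set is then a uniform sample of false edges. In ours, it only contains an unidentified uniform sample of nodes, and Lemma 3 takes the place of exchangeability. The two models are not nested, since theirs reveals individual pairs and ours reveals whole rows.

**Comparison to other work on sampled networks.** Du et al. (2025) control the FDR under a graphon model, with a mask independent of the network. Lunde et al. (2026) obtain asymptotically valid prediction sets for single missing entries when the mask follows a graphon model. For node sampling, Li et al. (2023) use a low-rank model. Sun and Zhang (2026) use a smooth latent-position model and allow sampling to depend on latent characteristics. Both papers estimate link probabilities. Klusowski and Wu (2018) give minimax rates for counting the edges of an arbitrary graph, when nodes are sampled at a common known rate. We know of no earlier FDR guarantee with vanishing margin in which both the graph and the node sampling probabilities are left unmodelled.

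**Origin of the tools.** Adjusting weights to reproduce known totals is the calibration method of Deville and Särndal (1992). Without the terms $2w_u$, program (3) is the max–min value of $\omega^\top y+\omega'^\top y-\omega^\top Y\omega'$. At the true weights, this form is twice one of the estimators of Klusowski and Wu (2018). Saddle points of such doubly robust forms are used in off-policy evaluation (Jiang and Huang, 2020), and reweighting a superset of a uniform sample is used in semi-random matrix completion (Cheng and Ge, 2018).

The matrix $\widehat M^k$ is the truncated skeleton approximation of Chiu and Demanet (2013). Bhattacharjee et al. (2026) prove spectral bounds for approximations of this kind when the algorithm chooses the sampling law. The first half of the proof of Theorem 4 is a ridge leverage argument (Alaoui and Mahoney, 2015).

**Limitations.** The constants are conservative, so Algorithm 1 as stated is useful only for shortlists of very large average degree. Theorem 5 shows that some degree requirement is unavoidable. A factor $\log n$ separates the two bounds in Theorem 5(i), although the consistency threshold for fixed $\rho$ is exact. Finally, our arguments use symmetry, and do not apply to directed networks in which a surveyed node reports only its outgoing links.
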